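# Reconstruction Error Bounds for Impulse Response Estimation With White Gaussian Input and Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Beheshti and Dahleh bounded the reconstruction error of a least square impulse response estimate of fixed order, assuming white Gaussian noise of known variance. We show that no noise model is needed when the input is white Gaussian. For a sufficiently long record of length $N$, we give two-sided bounds that hold for every causal linear time-invariant system at rest and every noise sequence independent of the input, simultaneously for all orders up to $N/\log^{10}N$. Their width is a statistic of the data times an absolute constant, which we do not evaluate. For stable systems in stably filtered Gaussian noise, the width is of order $N^{-1/2}$, and knowing the noise law could reduce it only by a constant factor. For a fixed input with nonzero first sample and white Gaussian noise of known variance, we also give explicit simultaneous bounds for all orders up to $N$. These attain the exact asymptotic minimax width when the unmodeled energy is small.**

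***Index Terms*—Confidence bounds, least square estimate, order selection, unknown noise, unmodeled dynamics.**

## I. Introduction

The error of a truncated least square impulse response estimate comes from the coefficients that are left out and from the noise that is fitted. Neither part is observed. Theorem 1 of Beheshti and Dahleh [1] bounds their sum, the *reconstruction error*, from above and below by using the residual. That theorem treats one order at a time and requires white Gaussian noise of known variance. Its extension to unknown delays [2] rests on the same noise model. The model matters because the bounds subtract the expected noise power from the residual power, so an error in the former passes directly into the bounds.

Related results are available in statistics. Li [3], Beran and Dümbgen [4], and Baraud [5] study confidence bounds for the loss, and [5] shows how costly an unknown variance is for a fixed design. Rohde and Dümbgen [6] and Cui and Yang [7] give simultaneous inference for nested models in white Gaussian noise whose variance is known or can be estimated independently. With independent random regressors and identically distributed errors, the variance can be estimated even when there are as many parameters as samples [8], [9]. Moment estimators of this kind have recently been developed for time series regression [10].

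In system identification, Ljung and Guo [11] relate the model error to correlations between residual and input. Campi, Ko, and Weyer [12], [13] use randomized inputs to obtain confidence regions under nearly arbitrary noise, but their regions concern finitely many parameters rather than the total error. Finite-sample analyses such as [14] give upper bounds in terms of assumed noise parameters. We know of no earlier two-sided bound on the reconstruction error that needs neither a noise model nor prior information on the system.

We provide such a bound for white Gaussian input (Theorem 1). The noise may be colored, biased, nonstationary, or deterministic, provided that it is independent of the input. The bound is simultaneous over orders up to $N/\log^{10}N$, so it remains valid after order selection. For stable systems in stably filtered Gaussian noise, its width matches, up to constants, a lower bound for procedures that know the noise law (Theorem 2). Some condition on the input is unavoidable (Proposition 1). For fixed inputs with nonzero first sample, we keep the noise model of [1] and make the bounds simultaneous with an asymptotically optimal constant (Theorem 3).

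Our basic statistic is a convolution analog of Dicker's moment estimator [8]. Its analysis uses repeated Gaussian integration by parts, in the spirit of [15], and dyadic estimates of the kind used for Hankel operators [16]. The lower bounds adapt the random perturbation argument of [3].

Sections II and III give the setting and the proposed estimate. Section IV analyzes its error terms, and Section V derives the bounds. Section VI establishes their limits. Section VII treats white Gaussian noise, and Section VIII concludes.

## II. Preliminaries

Let $S$ be the $N\times N$ delay matrix, and put $T(a)=\sum_{k=0}^{N-1}a_kS^k$. A causal system at rest with impulse response $\theta$ produces

$$y=\bar y+w,\qquad \bar y=Hu,\qquad H=T(\theta). \tag{1}$$

We observe $u,y\in\mathbb R^N$. Only $\theta_0,\dots,\theta_{N-1}$ enter (1), and we identify $\theta$ with this vector. *Stable* means absolutely summable. Unless stated otherwise, $u\sim\mathcal N(0,I_N)$, while $\theta$ and $w$ are arbitrary fixed vectors. Random noise independent of $u$ is covered by conditioning.

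Write $\ell=\log N$ and $m_N=\lfloor N/\ell^{10}\rfloor$. The letters $c,C$ denote positive absolute constants, and $N$ exceeds an absolute constant $N_0$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|X\|_{S_4}=\|X^TX\|_F^{1/2}$. Moments are written $\|\cdot\|_{L^q}$.

Vectors are extended by zeros. The $L^q$ norm of the Fourier transform $\hat x$, for normalized measure on the circle, is $|x|_q$. In particular, $\|a*x\|\le|a|_4|x|_4$. The vector $x^{[n]}$ keeps the last $n$ entries of $x$, or all of them if $n>N$.

We use the following published facts.

**(F1)** Restricting a sequence to an interval of indices multiplies $|\cdot|_4$ by at most $C$ (M. Riesz [17]). By summation by parts, $|bx|_4\le C\max_t|b_t|\,|x|_4$ if $b$ is monotone on an interval and zero elsewhere.

**(F2)** For disjoint intervals $I_i$, we have $\sum_i|x1_{I_i}|_4^4\le C|x|_4^4$. This follows from Rubio de Francia's square function inequality [18].

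**(F3)** Let $q\ge2$. A polynomial $f(u)$ of degree $d$ satisfies $\|f\|_{L^q}\le q^{d/2}\|f\|_{L^2}$ [19]. A Lipschitz $f$ satisfies $\|f-Ef\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ [20]. For a polynomial vector field $b(u)$ of degree $d$, the variable $\partial^*b=u^Tb-\operatorname{div}b$ satisfies [19]
$$E(\partial^*b)^2\le E\|b\|^2+E\|\nabla b\|_F^2\le(1+d)E\|b\|^2.$$

**(F4)** For any norm and any nonzero Gaussian vector $Y$, centered or not, $\Pr\{\|Y\|\le t(E\|Y\|^4)^{1/4}\}\le Ct$. This is Latała's small-ball inequality [21] combined with the equivalence of moments.

## III. Notations, Motivation, and Problem Formulation

### A. Errors of Order $m$

Let $U_m=[u,Su,\dots,S^{m-1}u]$, and let $P_m$ project onto its range. The data error and the reconstruction error are

$$x_m=\frac1N\|y-P_my\|^2,\qquad z_m=\frac1N\|\bar y-P_my\|^2. \tag{2}$$

Split $\theta=\theta_{<m}+\theta_{\ge m}$ at lag $m$, and put $H_m=T(\theta_{\ge m})$ and $r_m=H_mu+w$. Since $P_my-\bar y=w-(I-P_m)r_m$,

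$$Nz_m=Nx_m-\|w\|^2-2w^TH_mu+2w^TP_mr_m. \tag{3}$$

The matrix $\bar P_m=EP_m$ depends only on $(N,m)$ and is therefore known. The last three terms of (3) have mean $-w^T(I-2\bar P_m)w$. The task is thus to estimate a quadratic form in the unobserved noise.

### B. Proposed Estimate

Put $c_k=1/(N-k)$. Let $\Gamma(x)$ have columns $\sqrt{c_k}\,S^{kT}x$ for $0\le k<N$, where $S^{kT}=(S^k)^T$. For symmetric $M$, define

$$\Omega(M)_{kl}=\sqrt{c_kc_l}\operatorname{tr}(S^{kT}MS^l),\qquad A_M(x)=\Gamma(x)\Omega(M)\Gamma(x)^T,$$

$$Q_M(x)=x^TMx-u^TA_M(x)u+\operatorname{tr}A_M(x). \tag{4}$$

The matrices $\sqrt{c_k}S^k$ are orthonormal in the Frobenius inner product. Hence $\Omega(I)=I$ and $\|\Omega(M)\|\le\|M\|$. The correction in (4) uses the correlations with the input at all $N$ lags to remove the contribution of the system.

Choose a pilot order $p\ge0$ and let $e=(I-P_p)y$. For $m\ge p$, our estimate is

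$$\hat z_m=x_m-\frac1NQ_{I-2\bar P_m}(e). \tag{5}$$

The choice $p=0$ covers the orders from zero upward. A positive $p$ removes the first $p$ coefficients from the width of the bounds.

### C. Scale of the Bounds

Let $\lambda(n)=2+\log(N/n)$, and let $\kappa_t=\sqrt{N/n}/\lambda(n)$ with $n=N-t+1$. Define the norms

$$\|x\|_\star=N^{-1/2}|\kappa x|_4,\qquad \nu(\theta,w)=\big(E\|T(\theta)u+w\|_\star^4\big)^{1/4}. \tag{6}$$

Thus $\|x\|_\star^4$ is the sum, over all lags, of the squared sample autocovariances of the sequence $\kappa_tx_t$. The weights emphasize the end of the record, which is the only place where the longest lags appear.

## IV. Structure of the Reconstruction Error

In this section $\nu=\nu(\theta,w)$, and $D$ is diagonal with entries $D_t=(N/(N-t+1))^{1/8}\ge1$. The first lemma shows that the size of the output controls the system and the noise separately.

*Lemma 1:* For $1\le n\le N$ and $x\in\mathbb R^N$, the following hold.

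(a) $|x^{[n]}|_4\le C\sqrt n\,\lambda(n)\|x\|_\star$ and $\|\Gamma(x)\|_{S_4}\le CN^{1/4}\|x\|_\star$.

(b) $\|w\|_\star\le\nu$, $\;|\theta_{<n}|_4\le C\lambda(N-n+1)^2\nu$, and $\|DH\|_{S_4}\le CN^{1/4}\nu$.

(c) If $x_t=(g*\varepsilon)_t$, with $g$ stable and the $\varepsilon_j$ independent and centered, then $E\|x\|_\star^4\le C|g|_4^4\sup_jE\varepsilon_j^4$.

*Proof:* See Appendix A. □

The next two lemmas account for the unobserved terms in (3).

*Lemma 2:* For every fixed symmetric $M$,
$$\|Q_M(y)-w^TMw\|_{L^2}\le2\|H^TMw\|+C\ell^7\|M\|\sqrt N\nu^2.$$
Moreover, both $Q_I(y)-\|w\|^2$ and $\max_{m\le N/2}|w^TH_mu|$ have $L^2$ norm at most $C\sqrt N\nu^2$.

*Proof:* See Appendix B. □

*Lemma 3:* For $1\le m\le m_N$,
$$\|w^TP_mr_m-Q_{\bar P_m}(y)\|_{L^\ell}\le C\ell^5\sqrt m\,\nu^2.$$
Also, $\|U_m^Tr_m\|_{L^2}\le C\sqrt{mN}\,\nu(\theta_{\ge m},w)$, and $\|(U_m^TU_m)^{-1}\|\le2/N$ with probability at least $1-1/N$.

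*Proof:* See Appendix C. □

## V. Probabilistic Bounds for Arbitrary Noise

***Theorem 1:*** There are absolute constants $C_0,N_0$ with the following property. Let $u\sim\mathcal N(0,I_N)$, $N\ge N_0$, $0<\delta<1$, and $0\le p\le\delta^2\sqrt N/C_0$. For every $\theta$ and every $w$, with probability at least $1-\delta$,

$$|z_m-\hat z_m|\le C_0\,\delta^{-5/2}\,\frac{\|e\|_\star^2}{\sqrt N}\qquad\text{for all }p\le m\le \frac{N}{\log^{10}N}. \tag{7}$$

On the same event, $\|e\|_\star^2\le C_0\nu_p^2/\delta$, where $\nu_p=\nu(\theta_{\ge p},w)$.

*Proof:* For $\xi=(\theta,w)$, let $\mathcal E_m(\xi)$ be the value of $N(z_m-\hat z_m)$ when $p=0$. By (3),

$$\mathcal E_m(\xi)=[Q_I(y)-\|w\|^2]-2w^TH_mu+2[w^TP_mr_m-Q_{\bar P_m}(y)]. \tag{8}$$

The last bracket vanishes at $m=0$. The $L^2$ norm of a maximum of at most $N$ variables is at most $N^{1/\ell}<3$ times their largest $L^\ell$ norm. Lemmas 2 and 3 therefore bound the $L^2$ norm of $\max_{m\le m_N}|\mathcal E_m(\xi)|$ by $C\sqrt N\nu(\xi)^2$.

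For fixed $u$, each $\mathcal E_m$ is a quadratic form in $\xi$. By polarization and scaling, the associated bilinear forms satisfy

$$\|Z(\xi,\eta)\|_{L^2}\le C\sqrt N\nu(\xi)\nu(\eta),\qquad Z(\xi,\eta)=\max_{m\le m_N}|\mathcal E_m(\xi,\eta)|. \tag{9}$$

The case $\nu_p=0$ is trivial. Otherwise, let $\xi=(\theta_{\ge p},w)/\nu_p$. For $k<p$, let $\eta_k$ be the pure delay of $k$ samples with zero noise. Lemma 1(c) gives $\nu(\eta_k)\le C$.

Put $a=(U_p^TU_p)^{-1}U_p^Tr_p$. Then $e=r_p-U_pa$ is the output generated by $\nu_p\xi-\sum_ka_k\eta_k$. Changing the first $p$ coefficients of the system changes neither $x_m$ nor $z_m$ for $m\ge p$. Hence
$$N(z_m-\hat z_m)=\mathcal E_m\Big(\nu_p\xi-\sum_ka_k\eta_k\Big).$$

Take $t=C\delta^{-1/2}$. By (9), Lemma 3, Markov's inequality, and (F4), the following hold together with probability at least $1-\delta$:

$$Z(\xi,\xi)\le t\sqrt N,\qquad \sum_kZ(\xi,\eta_k)^2\le t^2pN,\qquad \sum_{k,l}Z(\eta_k,\eta_l)^2\le t^2p^2N,$$

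$$\|a\|\le t\sqrt{p/N}\,\nu_p,\qquad \sum_{k<p}\|S^ku\|_\star^2\le t^2p,\qquad c\delta\nu_p\le\|r_p\|_\star\le t\nu_p.$$

The exceptional probability $1/N$ in Lemma 3 arises only when $p\ge1$, and then $1/N\le\delta^4/C_0^2$.

For large $C_0$, we have $t^2p/\sqrt N\le c\delta/2\le1$. The Cauchy–Schwarz inequality now gives
$$N|z_m-\hat z_m|\le t\sqrt N(\nu_p+\sqrt p\,\|a\|)^2\le4t\sqrt N\nu_p^2$$
and $\|e-r_p\|_\star\le t\sqrt p\,\|a\|\le c\delta\nu_p/2$. Thus $c\delta\nu_p/2\le\|e\|_\star\le2t\nu_p$, and both claims follow. □

### A. Width of the Bounds

The validity of (7) does not depend on the noise, but its width does. A persistent sinusoid, for example, keeps the width from tending to zero.

Suppose that $\theta$ is stable and $w=g*\varepsilon$, where $g\ne0$ is stable and the $\varepsilon_j$ are i.i.d. with mean zero, variance one, and finite fourth moment. Let $\phi=|\hat g|^2$ be the noise spectrum, so that $\|\phi\|_2=|g|_4^2$. Lemma 1(c) gives
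$$E\nu_p^4\le C\Big(\|\phi\|_2^2\,E\varepsilon_1^4+\Big(\sum_{k\ge p}|\theta_k|\Big)^4\Big).$$
As $p\to\infty$, the width is therefore of order $\|\phi\|_2/\sqrt N$, whatever the gain of the system. For white noise this is $\sigma^2/\sqrt N$, the order obtained in [1] with $\sigma$ known.

### B. Explicit Asymptotic Bounds

For noise of this form, $C_0$ can be replaced by a Gaussian quantile.

*Corollary 1:* In the setting of Section V-A, suppose also that $E\varepsilon_1^6<\infty$, $p\to\infty$, and $p=o(\sqrt N)$. For every $\alpha>0$, the probability that

$$|z_m-\hat z_m|\le\frac{\alpha\sqrt2}{N}\|A_I(e)\|_F\qquad\text{for all }p\le m\le N/\ell^{11} \tag{10}$$

converges to $\Pr\{|\mathcal N(0,1)|\le\alpha\}$.

*Proof:* Here $\nu(0,w)=O_P(1)$, $\nu(\theta_{\ge p},0)\to0$, and $\sqrt p\,\|a\|=o_P(1)$. Expanding by (9) as above gives $N(z_m-\hat z_m)=\mathcal E_m((0,w))+o_P(\sqrt N)$ uniformly in $m$. Likewise, $\|e-w\|_\star=o_P(1)$. Put $A=A_I(w)$. By (8) and Lemma 3, uniformly over the stated orders,
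$$N(z_m-\hat z_m)=\operatorname{tr}A-u^TAu+o_P(\sqrt N).$$

We have $\sqrt N\|A\|_F\ge\operatorname{tr}A\ge\frac12\sum_{t>N/2}w_t^2$, which grows linearly in $N$. Grouping the columns of $\Gamma(w)$ as in Appendix A gives $\|A\|\le\sum_LL^{-1}|w^{[2L]}|_\infty^2$, summed over powers of two. Each Fourier value of $w^{[2L]}$ has sixth moment $O(L^3)$, and the supremum is at most twice the maximum over a grid of $O(L)$ frequencies. Hence $\|A\|=O_P(N^{1/3})=o_P(\|A\|_F)$.

Conditionally on $w$, Lyapunov's theorem shows that $(u^TAu-\operatorname{tr}A)/(\sqrt2\|A\|_F)$ is asymptotically standard normal. Finally, $\|A_I(x)\|_F=\|\Gamma(x)\|_{S_4}^2$, so Lemma 1(a) gives $\|A_I(e)\|_F/\|A\|_F\to1$ in probability. □

### C. Connection With Order Selection

For white noise, $E[w^T(I-2\bar P_m)w]=(N-2m)\sigma^2$. Thus (5) extends Mallows' criterion [23] to arbitrary noise. Since (7) is simultaneous, it applies to any order chosen from the data within its range. In particular, if $\hat m$ minimizes $\hat z_m$ over that range, then $z_{\hat m}$ exceeds the smallest reconstruction error there by at most twice the right side of (7).

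## VI. Limits on the Width and on the Input

Knowing the noise law does not improve the order of the width in Section V-A, even at one prescribed system.

***Theorem 2:*** Let the input be white Gaussian. Let $w=g*\varepsilon$, where $g$ is known, causal, and stable, $g_0\ne0$, and the $\varepsilon_j$ are i.i.d. standard Gaussian. Let $m=o(N)$. Suppose that an interval $\mathcal I(u,y)$ contains $z_m$ with probability at least $1-\delta$ for every stable system. Then, at every fixed stable system and for every $\epsilon>0$,
$$\liminf_{N\to\infty}\Pr\Big\{|\mathcal I|\ge\frac{\epsilon\|\phi\|_2}{3\sqrt N}\Big\}\ge1-2\delta-\epsilon.$$

*Proof:* See Appendix D. □

Theorem 1 also cannot hold for fixed inputs with $u_1\neq0$, or for $\pm1$ inputs at confidence above one half.

*Proposition 1:* If $\Pr\{u_1=b\}>\delta$ for some $b\ne0$, no finite data-based upper bound on $z_m$ has confidence $1-\delta$ for all $(\theta,w)$.

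*Proof:* Take $\theta_{N-1}=s$ and $w_N=-sb$, with all other entries zero. On $\{u_1=b\}$, we have $y=0$ and $z_m=s^2b^2/N$. The data on this event do not depend on $s$. Let $s\to\infty$. □

## VII. White Gaussian Noise

In this section $w\sim\mathcal N(0,\sigma^2I_N)$, and all orders up to $N$ are allowed.

### A. Known Variance and Fixed Input

Fix any input with $u_1\ne0$, and rescale so that $\sigma=1$. Let $\mu_i$ and $\varepsilon_i$ be the coordinates of $\bar y$ and $w$ in the Gram–Schmidt basis of the columns of $U_N$. Put
$$\Delta_m=\sum_{i>m}\mu_i^2,\qquad V_m=\sum_{i\le m}(\varepsilon_i^2-1),\qquad \tilde z_m=x_m+\frac{2m}{N}-1.$$
Here $\Delta_m$ is the unmodeled energy. We have $Nz_m=m+V_m+\Delta_m$ and

$$N(z_m-\tilde z_m)=2V_m-V_N-2\sum_{i>m}\mu_i\varepsilon_i. \tag{11}$$

Let $\rho$ be the $(1-\delta+\delta/N)$-quantile of $\max_{0\le m\le N}|2V_m-V_N|$, whose law depends only on $N$. Put $h(b)=\sqrt{(b+1)\log((b+1)N^2/\delta^2)}$. Let $\mathcal I_m$ be the smallest interval containing every $z$ such that
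$$N|z-\tilde z_m|\le\rho+2h\big((Nz-m+\rho)_+\big).$$
With $\varphi$ the standard normal density, define $\gamma_\delta>0$ by

$$4\gamma_\delta\sum_{k\ge0}\varphi\big((2k+1)\gamma_\delta\big)=\delta. \tag{12}$$

For example, $\gamma_{0.05}\approx3.02$.

***Theorem 3:*** For a fixed input with $u_1\ne0$, white Gaussian noise of variance one, and fixed $0<\delta<1$, the following hold.

(a) For every $N\ge2$ and every system, $\Pr\{z_m\in\mathcal I_m\text{ for all }0\le m\le N\}\ge1-\delta$.

(b) Uniformly over systems and over orders with $\Delta_m\le N/\ell^2$, the half-length of $\mathcal I_m$ is $(\gamma_\delta+o_P(1))\sqrt{2/N}$.

(c) Suppose that another family of intervals satisfies (a). Suppose also that all its half-lengths are at most $\gamma\sqrt{2/N}$ with probability tending to one, uniformly over systems with $\Delta_0\le N/\ell^2$. Then $\gamma\ge\gamma_\delta$.

*Proof:* See Appendix E. □

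A union bound over the intervals of [1] would cost a factor of order $\sqrt{\log N}$. That the uniform error is of order $N^{-1/2}$ is known [4]. Theorem 3 identifies the optimal constant and attains it with finite-sample coverage.

### B. Unknown Variance

*Corollary 2:* Under the conditions of Theorem 1, let the noise be white Gaussian with unknown variance, and put $\hat\sigma^2=Q_I(e)/N$. With probability at least $1-\delta$,
$$\big|z_m-x_m-(2m/N-1)\hat\sigma^2\big|\le C_\delta\|e\|_\star^2/\sqrt N\qquad\text{for all }p\le m\le N,$$
where $C_\delta$ depends only on $\delta$.

*Proof:* Enlarging $C_0$ if necessary, we give each of the following events a small fixed fraction of $\delta$ as its failure probability. The proof of Theorem 1, applied to the first bracket of (8), gives $|Q_I(e)-\|w\|^2|\le C_\delta\sqrt N\nu_p^2$ and $\nu_p\le C_\delta\|e\|_\star$. Doob's inequality, conditionally on $u$, bounds both $|\|w\|^2-N\sigma^2|$ and the maximum over $m\ge p$ of (11), in the original units, by $C_\delta(\sigma^2\sqrt N+\sigma\|H_pu\|)$. Finally, (F4) and Lemma 1 give $\sigma\le C_\delta\|w\|/\sqrt N\le C_\delta\nu_p$, and Markov's inequality gives $\|H_pu\|\le C_\delta\sqrt N\nu_p$. □

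## VIII. Conclusion

With a white Gaussian input, the reconstruction error can be bounded on both sides without prior information on the system or on noise that is independent of the input. For stable systems in stably filtered Gaussian noise, this costs at most a constant factor in width. We have not optimized the constants or the power of the logarithm in Theorem 1. Whether its range extends to all $m\le N$, as it does for white Gaussian noise, remains open.

## Appendix A: Proof of Lemma 1

Let $L$ run over the powers of two in $[1,N]$. Put $I_L=\{k\ge0:L\le N-k<2L\}$ and $\theta^L=\theta1_{I_L}$. For fixed $s>0$, we have $\sum_LL^s\lambda(L)=O(N^s)$.

Any submatrix $X$ of $(d_tx_{t-j})_{t,j\in\mathbb Z}$ satisfies

$$\|X\|_{S_4}^4\le|x|_4^4\sum_td_t^4. \tag{13}$$

Indeed, the row Gram matrix of the full array has entries $d_sd_tR_{s-t}$, where $R$ is the autocorrelation sequence of $x$. Now use $\sum_hR_h^2=|x|_4^4$ and $2d_s^2d_t^2\le d_s^4+d_t^4$.

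(a) The function $\sqrt{n/N}\,\lambda(n)$ increases on $[1,N]$. Applying (F1) to $\kappa x$, with multiplier $1/\kappa$ on the last $n$ entries, proves the first claim. The columns of $\Gamma(x)$ indexed by $I_L$ involve only $x^{[2L]}$. By (13), this block has $S_4$ norm at most $L^{-1/4}|x^{[2L]}|_4\le CL^{1/4}\lambda(L)\|x\|_\star$. Sum over $L$.

(b) Symmetry of $u$ gives $\nu(-\theta,w)=\nu$. By the triangle inequality, $\nu(0,w)\le\nu$ and $\nu(\theta,0)\le\nu$.

Let $K_j=\{k\ge0:N-2L<j+k\le N\}$ and $b=L^{-1}\sum_{j=1}^L\theta1_{K_j}$. Each of these $L$ intervals contains $I_L$, so $b=\theta$ on $I_L$. For $v=(Hu)^{[2L]}$, independence of the inputs gives
$$E|\hat v(\omega)|^2=\sum_{j=1}^N|\widehat{\theta1_{K_j}}(\omega)|^2\ge L|\hat b(\omega)|^2.$$
Thus $L^2|b|_4^4\le E|v|_4^4\le CL^2\lambda(L)^4\nu^4$ by (a). By (F1),

$$|\theta^L|_4\le C\lambda(L)\nu. \tag{14}$$

At most $C\lambda(N-n+1)$ blocks meet $[0,n)$, and each has $2L>N-n+1$. Together with (F1), this gives the bound on $|\theta_{<n}|_4$.

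The matrix $T(\theta^L)$ is supported on the last $2L$ rows, over which $\sum_t D_t^4\le C\sqrt{NL}$. By (13) and (14), $\|DT(\theta^L)\|_{S_4}\le C(NL)^{1/8}\lambda(L)\nu$. Sum over $L$.

(c) Comparison with an integral gives $\|\kappa\|^2=N\sum_n1/(n\lambda(n)^2)\le N$. The value $\widehat{\kappa x}(\omega)$ is linear in $\varepsilon$, and its coefficient vector has squared norm $(|\hat\kappa|^2*|\hat g|^2)(\omega)$. Its fourth moment is at most $C\sup_jE\varepsilon_j^4$ times the square of this quantity. By Young's inequality, that square has integral at most $N^2|g|_4^4$. □

## Appendix B: Proof of Lemma 2

*Decomposition.* Write $A=A_M(y)$, $\Omega=\Omega(M)$, and $W_{kl}=\sqrt{c_kc_l}\,\Omega_{kl}$. Then $A=\sum_{k,l}W_{kl}S^{kT}yy^TS^l$. Let $b_i=\sum_j\partial A_{ij}/\partial u_j$. Since $\operatorname{tr}(S^{lT}H)=\theta_l/c_l$, differentiation gives $b=Ky+H'^Ty$, where
$$K=\sum_{k,l}W_{kl}S^{kT}HS^{lT},\qquad H'=T(\theta'),\qquad \theta'_k=c_k\operatorname{tr}(S^{kT}MH).$$
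Consequently, $\operatorname{div}b=\operatorname{tr}(KH)+\operatorname{tr}(H^TMH)$.

Put $v=Au-b$, which results from applying $\partial^*$ to each row of $A$. Since $A$ is symmetric, $u^TAu-\operatorname{tr}A=\partial^*v+2\partial^*b+\operatorname{div}b$. Therefore

$$\begin{aligned}Q_M(y)-w^TMw={}&2u^TH^TMw+[u^TH^TMHu-\operatorname{tr}(H^TMH)]\\&-\partial^*v-2\partial^*b-\operatorname{tr}(KH).\end{aligned} \tag{15}$$

*Centered terms.* The first term has $L^2$ norm $2\|H^TMw\|$. The bracket has $L^2$ norm at most $\sqrt2\|M\|\|H\|_{S_4}^2$. Two applications of (F3) give
$$E(\partial^*v)^2\le12E\|A\|_F^2\le12\|M\|^2E\|\Gamma(y)\|_{S_4}^4.$$
By Lemma 1, the bracket and $\partial^*v$ both have $L^2$ norm at most $C\|M\|\sqrt N\nu^2$. The same bound for $\partial^*b$ follows from (F3) once we show that, for every $x$,

$$\|Kx\|+\|H'^Tx\|\le C\|M\|\sqrt N\,\nu\|x\|_\star. \tag{16}$$

For a unit vector $a$, let $Y$ have columns $\sqrt{c_k}S^ka$. The $k$th column vanishes at times $t\le k$, so $\|D^{-1}Y\|_F^2\le\sum_{n\le N}n^{-1}(n/N)^{1/4}\le4$. Hölder's inequality for Schatten norms gives
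$$|a^TKx|=|\operatorname{tr}(\Omega Y^TH\Gamma(x))|\le2\|M\|\,\|DH\|_{S_4}\|\Gamma(x)\|_{S_4}.$$
This proves (16) for $K$.

For $H'$, let $X$ be any $n\times n$ matrix and $d$ its sequence of diagonal sums. Then $\hat d(\omega)=f^*Xf$ with $f=(\exp(ij\omega))_{j\le n}$. Two applications of Cauchy–Schwarz give $|\hat d|^4\le n^3\|X^TXf\|^2$. Integration yields $|d|_4\le n^{3/4}\|X\|_{S_4}$.

The diagonals of $MH$ indexed by $I_L$ lie in a corner of size at most $2L$. Hence (F1) gives $|\theta'1_{I_L}|_4\le CL^{-1/4}\|M\|\|H\|_{S_4}$. It follows that
$$\|H'^Tx\|\le\sum_L|\theta'1_{I_L}|_4\,|x^{[2L]}|_4\le C\|M\|\nu\|x\|_\star\sum_L(NL)^{1/4}\lambda(L),$$
which completes (16). For $M=I$ we have $H'=H$, so $\|H^Tw\|\le C\sqrt N\nu^2$.

*Bias.* By following each basis vector through the shifts, we find that $\operatorname{tr}(S^{kT}S^iS^{lT}S^j)$ equals $N-\max(i,j,k,l)$ if $i+j=k+l$, and zero otherwise. The number $N-\max(i,j,k,l)$ counts the $n\le N$ that exceed all four indices. Define $a_{n,s}=\sum W_{kl}$, summed over $k,l<n$ with $k+l=s$. Then

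$$|\operatorname{tr}(KH)|=\Big|\sum_{n=1}^N\sum_sa_{n,s}(\theta_{<n}*\theta_{<n})_s\Big|\le C\nu^2\sum_{n=1}^N\|a_{n,\cdot}\|\,\lambda(n')^4, \tag{17}$$

where $n'=N-n+1$. For $M=I$, we have $\|a_{n,\cdot}\|^2=\sum_{k<n}c_k^2\le2/n'$. In this case (17) is at most $C\sqrt N\nu^2$.

For general $M$, fix $n$ and $s$. Put $d_{k-l}=c_kc_l$ for the pairs in the sum defining $a_{n,s}$, and set the other entries of $d$ to zero. Then
$$a_{n,s}=\sum_{i,j}M_{ij}\,d_{i-j}\,1\{i+j\ge s+2\}.$$
Only the last $\min(N,2N-s)$ rows and columns contribute.

The sequence $k\mapsto c_kc_{s-k}$ has at most two monotone pieces and is bounded by $2/(n'(2N-s))$. A Dirichlet kernel of length at most $2N$ has $L^1$ norm at most $C\ell$. Summation by parts thus gives $|d|_1\le C\ell/(n'(2N-s))$.

By Fourier inversion, the relevant block of $(d_{i-j})$ has trace norm at most $(2N-s)|d|_1$. Fourier inversion in $i+j$ shows that the indicator multiplies this norm by at most $C\ell$. Hence $|a_{n,s}|\le C\|M\|\ell^2/n'$. There are fewer than $2N$ values of $s$, so (17) is at most $C\ell^7\|M\|\sqrt N\nu^2$. This proves both claims about $Q$.

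*Cross term.* Write $w^TH_mu=w^THu-X_m$, where $X_m=w^TT(\theta_{<m})u$. The first term has $L^2$ norm $\|H^Tw\|$, which was bounded above. The process $X_m$ is Gaussian, with $X_0=0$ and
$$\|X_{m'}-X_m\|_{L^2}\le|\theta1_{[m,m')}|_4\,|w|_4.$$
On $[0,N/2]$, start a new interval each time the current piece of $\theta$ has $|\cdot|_4$ norm exceeding $\epsilon\nu$. By (F2) and Lemma 1(b), this creates at most $1+C\epsilon^{-4}$ intervals. Their left endpoints form a net of radius $\epsilon\nu|w|_4$, and the diameter of the process is at most $C\nu|w|_4$. Dudley's entropy bound [22] gives
$$\Big\|\max_{m\le N/2}|X_m|\Big\|_{L^2}\le C\nu|w|_4\int_0^C\sqrt{\log(2+C\epsilon^{-4})}\,d\epsilon\le C\sqrt N\nu^2.\qquad\square$$

## Appendix C: Proof of Lemma 3

Drop the index $m$ from $U$, $P$, $\bar P$, and $r$. Put $G=U^TU/N$ and $R=1+|u|_\infty/\sqrt N$. Let $\psi$ be the operator norm of $G-I$ on $(\mathbb R^m,|\cdot|_4)$. Since $G$ is symmetric, $\|G-I\|\le\psi$.

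*Gram matrix.* For $|h|<m$, let $d_h=N^{-1}\sum_tu_tu_{t+h}-1\{h=0\}$. The full convolution matrix of $u$ differs from $U$ only by its rows beyond time $N$, and these involve only $u^{[m]}$. Hence (F1) gives
$$\psi\le C|d|_\infty+C|u^{[m]}|_\infty^2/N.$$
The $d_h$ with $h\ge0$ are centered and uncorrelated, with variances at most $2/N$. Each Fourier supremum here is at most twice the maximum over a grid of $CN$ frequencies. For $q\ge\ell$, (F3) therefore gives
$$\|R\|_{L^q}\le C\sqrt q,\qquad \|\psi\|_{L^q}\le Cq\sqrt{m/N}.$$
Taking $q=\ell^3$ yields $\Pr\{\psi\ge1/4\}\le\exp(-\ell^3)$ for $N\ge N_0$. This proves the last claim of the lemma.

*Correlations.* Let $x$ be $w$ or $r$, and put $B_\omega=\sum_{k<m}\exp(-ik\omega)S^{kT}$. The system part of $r$ has no lag below $m$, so $\operatorname{div}(B_\omega x)=0$. Thus $\widehat{U^Tx}(\omega)=\partial^*(B_\omega x)$, and its second moment is at most $2E\|B_\omega x\|^2$.

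As a function of $\omega$, $E\|B_\omega x\|^2$ is at most the convolution of $E|\hat x|^2$ with a squared Dirichlet kernel of integral $m$. The inequalities of Minkowski and Young, with (F3), give for $q\ge4$

$$\big\||U^Tx|_4\big\|_{L^q}\le Cq\sqrt m\,(E|x|_4^4)^{1/4}. \tag{18}$$

With $q=4$ and Lemma 1(a), this proves the second claim.

Put $b_x=|U^Tx|_4/N$. Lemma 1 and (F1) give
$$|w|_4\le C\sqrt N\nu,\qquad |\theta_{\ge m}|_4\le C\ell^2\nu,\qquad |r|_4\le CR\ell^2\sqrt N\nu.$$
By (18), the $L^{2\ell}$ norms of $b_w$ and $b_r$ are at most $C\ell\sqrt{m/N}\,\nu$ and $C\ell^{7/2}\sqrt{m/N}\,\nu$, respectively.

*Concentration.* Let $f(u)=w^TPr$. Since $P$ is even in $u$, we have $Ef=w^T\bar Pw$. With $\beta_x=(U^TU)^{-1}U^Tx$, differentiation of the projection gives
$$\nabla f=T(\beta_r)^T(I-P)w+T(\beta_w)^T(I-P)r+H_m^TPw.$$
On $\{\psi\le1/2\}$, we have $|\beta_x|_4\le2b_x$ and $|Px|_4\le C\sqrt NRb_x\le CR^2|x|_4$. On this event, therefore,
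$$\|\nabla f\|\le C\sqrt N\nu\,(R^2b_r+\ell^2R^3b_w).$$
By Hölder's inequality, the right side has $L^\ell$ norm at most $C\ell^{9/2}\sqrt m\,\nu^2$.

Let $\chi=\min\{1,(2-4\psi)_+\}$. On its support, $\|u\|^2\le3N/2$ and $f$ is smooth, so $\chi f$ is Lipschitz. The derivative of $G$ in a direction $v$ has $|\cdot|_4$ operator norm at most $C|u|_\infty|v|_\infty/N$. Hence $\|\nabla\chi\|\le C\sqrt N\,1\{\psi\ge1/4\}$ almost everywhere.

Since $|f|\le\|w\|\|r\|$, both $(1-\chi)f$ and $f\nabla\chi$ have $L^\ell$ norm at most $CN^{3/2}\ell^3\exp(-\ell^2/2)\nu^2\le\nu^2$. Applying (F3) to $\chi f$ gives
$$\|f-w^T\bar Pw\|_{L^\ell}\le C\ell^5\sqrt m\,\nu^2.$$

*Estimation of the mean.* For fixed $x$, we have $E\|U^Tx\|^2\le m\|x\|^2$. Splitting on $\{\psi\le1/2\}$ gives $\|\bar P\|\le Cm/N$. The same split, with (18) at $q=4$, gives
$$|\bar Pw|_4\le C\sqrt N\,E(Rb_w)+CN\nu\exp(-\ell^3)\le C\sqrt{\ell m}\,\nu.$$
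Thus $\|H^T\bar Pw\|\le|\theta|_4|\bar Pw|_4\le C\ell^{5/2}\sqrt m\,\nu^2$.

Since $\sqrt{m/N}\le\ell^{-5}$, Lemma 2 bounds the $L^2$ norm of $Q_{\bar P}(y)-w^T\bar Pw$ by $C\ell^{5/2}\sqrt m\,\nu^2$. This variable is a polynomial of degree at most four, so its $L^\ell$ norm is at most $\ell^2$ times larger. The triangle inequality proves the first claim. □

## Appendix D: Proof of Theorem 2

Put $F=T(g)$ and $\tau^2=\epsilon N^{-3/2}/\|\phi\|_2$. The noise covariance satisfies $\Sigma\succeq FF^T\succ0$. Let $\mathbb P_0$ be the law of the data under $\theta$. Let $\mathbb P_1$ be their law when $\tau F^2\zeta$ is added to the first $N$ coefficients, where $\zeta\sim\mathcal N(0,I_N)$ is independent of $(u,w)$. Every perturbed system is stable.

Lower triangular Toeplitz matrices commute, so the added output is $d=\tau F^2U_N\zeta$. Let $\Sigma_1$ be its covariance given $u$. The Gaussian divergence formula and (13) give
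$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac14E\|\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}\|_F^2\le\tfrac14\tau^4E\|FU_N\|_{S_4}^4\le\tfrac14\tau^4N\,E|g*u|_4^4\le\tfrac34\epsilon^2.$$
By Pinsker's inequality, the total variation distance is at most $\epsilon$.

The same calculation shows that $\|\Sigma_1\|_F=O_P(1)$. Also, $\|\Sigma_1\|\le\tau^2|g|_\infty^4|u|_\infty^2=o_P(1)$. The law of large numbers gives
$$\operatorname{tr}\Sigma_1=\tau^2\sum_t(N-t+1)(F^2u)_t^2=(\epsilon/2+o_P(1))\|\phi\|_2\sqrt N.$$

Let $z^0=\|Hu-P_my\|^2/N$. This is a function of the data, and it equals $z_m$ under $\mathbb P_0$. Under the perturbation,
$$N(z_m-z^0)=\|d\|^2-2\|P_md\|^2+2d^T\big((I-P_m)Hu-P_mw\big).$$
The first term is $\operatorname{tr}\Sigma_1+O_P(1)$. The conditional mean of $\|P_md\|^2$ is at most $\sqrt m\|\Sigma_1\|_F=o_P(\sqrt N)$. Given $(u,w)$, the last term is centered with variance $o_P(N)$. Hence $z_m-z^0=(\epsilon/2+o_P(1))\|\phi\|_2/\sqrt N$.

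Consider the event that $z^0\in\mathcal I$ and $|\mathcal I|<\epsilon\|\phi\|_2/(3\sqrt N)$. By coverage, its $\mathbb P_1$-probability is at most $\delta+o(1)$. Its $\mathbb P_0$-probability is therefore at most $\delta+\epsilon+o(1)$. Adding $\mathbb P_0\{z^0\notin\mathcal I\}\le\delta$ proves the theorem. □

## Appendix E: Proof of Theorem 3

(a) The sums $\sum_{i>m}\mu_i\varepsilon_i$ are jointly distributed as a Brownian motion $B$ at the times $\Delta_m$. Following Robbins [24], apply the maximal inequality to the martingale $(b+1)^{-1/2}\exp\{B(b)^2/(2b+2)\}$. It gives $|B(b)|\le h(b)$ for all $b\ge0$, with probability at least $1-\delta/N$.

On the event defining $\rho$, we have $|V_N|\le\rho$ and hence $|V_m|\le\rho$. Thus $\Delta_m\le Nz_m-m+\rho$. Now (11) gives the coverage.

(b) By Donsker's theorem, $\max_m|2V_m-V_N|/\sqrt{2N}$ converges in law to $J=\sup_{t\le1}|2B(t)-B(1)|$. Given $B(1)=x$, the event $J<\gamma$ confines the path to $((x-\gamma)/2,(x+\gamma)/2)$. The reflection principle gives
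$$\Pr\{J<\gamma\}=\int_{-\gamma}^{\gamma}\sum_{k\in\mathbb Z}\big[\varphi(x+2k\gamma)-\varphi((2k-1)\gamma)\big]dx=1-4\gamma\sum_{k\ge0}\varphi((2k+1)\gamma).$$
This function is continuous, and it is strictly increasing because Wiener measure has full support. Hence $\rho/\sqrt{2N}\to\gamma_\delta$.

Over the stated orders, Doob's inequality gives $N\tilde z_m-m=\Delta_m+O_P(\sqrt N)$ uniformly. With probability tending to one, every endpoint $z$ therefore satisfies
$$\rho\le s\le\rho+2h(2N/\ell^2+s),\qquad s=N|z-\tilde z_m|.$$
For large $N$, this forces $s\le N/\ell^2$. Substituting back gives $s=\rho+o(\sqrt N)$.

(c) Every $\mu\in\mathbb R^N$ arises from a system. Fix $d$, and divide the coordinates into consecutive blocks of sizes $n_j\sim N/d$, with endpoints $k_0=0,\dots,k_d=N$. For $t\in[0,\infty)^d$, draw the $\mu_i$ in block $j$ independently from $\mathcal N(0,t_j\sqrt{2N}/n_j)$. Then $\Delta_0=O_P(\sqrt N)$.

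The observations $\mu_i+\varepsilon_i$ in block $j$ are independent centered Gaussians of variance $1+t_j\sqrt{2N}/n_j$. This family is locally asymptotically normal, with limit experiment $\mathcal N(t,I/d)$.

Let $X_j$ be the sum of $((\mu_i+\varepsilon_i)^2-1)/\sqrt{2N}$ over block $j$. Put $(\Lambda x)_i=\sum_{j\le i}x_j-\sum_{j>i}x_j$ for $0\le i\le d$. In block $j$, we have $\sum\mu_i^2/\sqrt{2N}\to t_j$ in probability and $\sum\mu_i\varepsilon_i=o_P(\sqrt N)$. By (11),
$$\sqrt{N/2}\,(z_{k_i}-\tilde z_{k_i})=(\Lambda(X-t))_i+o_P(1).$$

Let $\zeta_m$ be the midpoints of the competing intervals. The statistics $(\Lambda X)_i-\sqrt{N/2}\,(\zeta_{k_i}-\tilde z_{k_i})$ estimate $(\Lambda t)_i$. For each $t$ and each $\gamma'>\gamma$, their maximum error exceeds $\gamma'$ with probability at most $\delta+o(1)$.

By the local asymptotic minimax theorem [25, Ch. 8], $\delta$ is at least the minimax probability of such an error in the limit experiment. The orthant contains arbitrarily large balls, so this minimax value is the same as on $\mathbb R^d$. There, by Anderson's lemma, it is attained by applying $\Lambda$ to the observation. Consequently,
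$$\Pr\Big\{\max_{0\le i\le d}|2B(i/d)-B(1)|>\gamma'\Big\}\le\delta.$$
Letting $d\to\infty$ and then $\gamma'\downarrow\gamma$ gives $\gamma\ge\gamma_\delta$. □
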